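# The Exact Error of Convex Tensor Completion from Noisy Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convex model for tensor completion minimizes the sum of the nuclear norms of the unfoldings while matching the observed entries. We determine asymptotically which tensor it returns for orders $N\ge3$. Near the critical sample size $n^{N-1}$, the solution concentrates around the minimizer of an explicit deterministic problem. This needs no assumption on rank or incoherence, and it allows nonuniform sampling and noise. For incoherent tensors of bounded multilinear rank, we also find the exact leading term of the error up to constant sampling ratios. The model fits all the noise, yet at a constant sampling ratio its mean square error on the missing entries is of order $\sigma^2/n$.

**Keywords:** Multilinear rank; tensor completion; sum of nuclear norms; exact asymptotics; benign overfitting

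**AMS subject classifications:** 90C25, 15A69, 60B20, 62H12

## 1 Introduction

Multi-way data are often incomplete, and low multilinear rank is a common reason to expect that the missing values can be inferred. Let $Y$ be a real $n\times\cdots\times n$ tensor of order $N$, known on an index set $\Omega$. The usual convex model for filling in the other entries is

$$\min_X\ R(X):=\sum_{i=1}^N\|X_{(i)}\|_*\qquad\text{s.t.}\quad X_\Omega=Y_\Omega, \tag{1}$$

where $X_{(i)}$ is the mode-$i$ unfolding. It goes back to Liu *et al.* [1] and Gandy *et al.* [2].

Yang, Huang and Li [3] proved that a splitting augmented Lagrangian method converges to a solution of (1) under conditions on its penalty parameters. They also ran it on noisy entries, keeping the equality constraint, and reported normalized errors on the missing entries below the noise level [3, Table 2]. Convergence does not explain this, since (1) reproduces every noisy value and has no parameter to tune. An explanation requires knowing what the solution of (1) is.

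Earlier theory for this objective gives orders of magnitude. Tomioka *et al.* [4] and Raskutti *et al.* [5] bounded the error of tuned penalized estimators under Gaussian designs. Mu *et al.* [6] showed that noiseless recovery of rank $r$ needs on the order of $rn^{N-1}$ Gaussian measurements, and Huang *et al.* [7] gave sufficient conditions for exact completion. Xia *et al.* [8] reached optimal rates for noisy completion with a different estimator. For matrices, Candès and Plan [9] proved stability, and Chen *et al.* [10] and Yang and Ma [11] obtained near-optimal rates for penalized programs. Exact error formulas, such as that of Bayati and Montanari [12] for the Lasso, usually rest on Gaussian or similar designs.

In this paper we analyze (1) itself for $N\ge3$. Suppose that $Y$ equals $M$ plus independent noise of variance $\sigma^2$, and that each entry is observed with probability $p$. Theorem 4.1 applies to any bounded $M$ when $pn$ lies between a constant and a small power of $n$. It shows that every solution of (1) is close to the minimizer of

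$$R(X)+\sqrt p\sum_{i=1}^N\sum_{a=1}^n\Big(\|\text{row }a\text{ of }(M-X)_{(i)}\|^2+\sigma^2n^{N-1}\Big)^{1/2}. \tag{2}$$

Thus random sampling turns the constraint into a slice-wise version of the square-root Lasso loss [13]. The corresponding statement for matrices is false.

Theorem 5.1 covers the remaining sampling ratios for incoherent $M$ of bounded multilinear rank $(r_1,\dots,r_N)$. Unless the signal is very weak, the mean square error on the missing entries is asymptotic to

$$\frac{\sigma^2}{pn}\left[\|G^*\|_F^2+\frac{p^2}{(N-1+p)^2}\Big(\sum_{i=1}^Nr_i+\frac34\,\mathbf 1_{N=3}\Big)\right], \tag{3}$$

where $G^*$ is the average of the refolded polar factors of the unfoldings of $M$. To our knowledge, no asymptotically exact description of the noisy solution of (1) has been published.

The idea that an interpolant can split into a regularized estimate and a harmless spiky part comes from work on benign overfitting [14, 15, 16]. We also use truncation of the multilinear singular value decomposition [17], and a bound on sums of Kronecker products of random slices in the style of Hopkins *et al.* [18].

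Section 2 collects tools, and Section 3 sets up the model. Sections 4 and 5 prove the two theorems. Section 6 solves (2) in examples, and Section 7 concludes.

## 2 Notation and Preliminaries

Throughout, $N\ge3$ is fixed and $n$ is large. Put
$$\nu=n^{N/2},\qquad J=n^{N-1}.$$
Entries are indexed by $\omega\in[n]^N$. Row $a$ of the $n\times J$ matrix $X_{(i)}$ lists the entries with $\omega_i=a$. When the mode is clear, we identify a matrix with its refolding.

The spectral norm is $\|\cdot\|$, and $\circ$ is the entrywise product. The sub-Gaussian and subexponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The tensor $X_B$ equals $X$ on $B$ and zero elsewhere. A *box* is a product $B=I_1\times\cdots\times I_N$.

The tensor $A\times_iX$ has mode-$i$ unfolding $AX_{(i)}$. This operation increases the spectral, Frobenius and nuclear norms of every unfolding by a factor of at most $\|A\|$.

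If $P$ projects onto the $k$ leading left singular vectors of $A$, then
$$\|A\|_*=\|PA\|_*+\|A-PA\|_*,\qquad \|A-PA\|_F\le\|A\|_*/\sqrt k. \tag{4}$$
For positive definite $S$ we have
$$\|A\|_*\le\tfrac12\big(\operatorname{tr}S+\|S^{-1/2}A\|_F^2\big). \tag{5}$$

**Lemma 2.1.** *For every box $B$,*
$$\|X-X_B\|_F^2\le2R(X)\big(R(X)-R(X_B)\big).$$

**Proof.** Let $A'$ consist of the rows of $X_{(i)}$ indexed by $I_i$, and let $A''$ consist of the others. Stack their polar factors with weights $\cos t$ and $\sin t$. The result is a contraction, so $\|X_{(i)}\|_*^2\ge\|A'\|_*^2+\|A''\|_*^2$. Since $\|A'\|_*\ge\|(X_B)_{(i)}\|_*$,
$$\|A''\|_F^2\le2R(X)\big(\|X_{(i)}\|_*-\|(X_B)_{(i)}\|_*\big).$$
Sum over $i$. $\square$

We use the matrix Bernstein inequality [19] in the following form. Let $Z_l$ be independent centered matrices of size polynomial in $n$, with $\|Z_l\|\le t$. Suppose that $\sum\mathbb EZ_lZ_l^\top$ and $\sum\mathbb EZ_l^\top Z_l$ have norm at most $v$. Then, for each fixed $b$, with probability at least $1-n^{-b}$,
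$$\Big\|\sum Z_l\Big\|\le C_b\big(\sqrt{v\log n}+t\log n\big).$$

**Lemma 2.2.** *Let $\kappa\ge1$, and let $V$ have independent centered entries with*
$$\mathbb EV_\omega^2\le\kappa/J,\qquad\|V_\omega\|_{\psi_1}\le\kappa n/\nu.$$
*Fix $i\ne j$. Let $v_x$ be the $J$ columns of $V_{(i)}$, and let $V_c$ be the $n^{N-2}$ square matrices obtained by fixing all indices except the $i$th and $j$th. Put $\eta=(\kappa\log n)^Cn^{-1/2}$, with $C=C(N)$ large. Each statement below holds with probability at least $1-n^{-10}$.*

*(a) If $|\chi_x|\le1$ and the pairs $(v_x,\chi_x)$ are independent, then $\sum_x\chi_xv_xv_x^\top$ is within $\eta$ of its mean in spectral norm.*

*(b) If the matrices $\chi_c$ have entries in $[-1,1]$ and the pairs $(V_c,\chi_c)$ are independent, then*
$$\sum_c\langle AV_c,\ \chi_c\circ(V_cB^\top)\rangle$$
*is within $\eta\|A\|_F\|B\|_F$ of its mean, simultaneously for all $A,B$.*

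*(c) For all $A$, $\|(A\times_iV)_{(j)}\|^2\le\eta\|A\|_F^2$.*

**Proof.** Each truncation below is active with probability at most $n^{-b}$, where $b$ is as large as we wish. By Cauchy–Schwarz, its effect on expectations is negligible.

Truncate the entries at a multiple of $(\kappa n/\nu)\log n$. Bernstein's inequality gives
$$\|V_c\|^2\le t:=(\kappa\log n)^{C'}n^{2-N},$$
and hence $\|v_x\|^2\le t$. Set to zero any summand that violates these bounds.

In (a), the summands have norm at most $t$, and the variance parameter is at most $\kappa t$. In (b), each summand is a bilinear form of norm at most $t$ on $\mathbb R^{n^2}\times\mathbb R^{n^2}$, so the variance parameter is at most $n^{N-2}t^2$. Both claims follow from Bernstein's inequality, because $N\ge3$.

When all weights equal one, the form in (b) is $\langle A\times_iV,B\times_jV\rangle$, with mean
$$\sum_{a,b}A_{aa}B_{bb}\sum_c\mathbb E(V_c)_{ab}^2. \tag{6}$$
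For (c), apply this to the pair $(A^\top A,uu^\top)$, where $u$ is any unit vector, and enlarge $C$. $\square$

## 3 The Noisy Tensor Completion Problem

Let $Y=M+E$, where $M$ is deterministic and the $E_\omega$ are independent and centered, with variances $\sigma_\omega^2$. The indicators $\delta_\omega=\mathbf 1\{\omega\in\Omega\}$ have means $p_\omega$ and are independent of each other and of $E$. We write $\hat X$ for a solution of (1). All our bounds hold simultaneously for all solutions. The error on the missing entries is
$$\operatorname{Err}=\|(\hat X-M)_{\Omega^c}\|_F^2\,/\,|\Omega^c|.$$

The general form of (2) is $\Phi=R+\Lambda$, where
$$\Lambda(X)=\sum_{i,a}\ell_{ia}(X),\qquad \ell_{ia}(X)=\Big(\sum_{\omega:\,\omega_i=a}p_\omega\big[(M_\omega-X_\omega)^2+\sigma_\omega^2\big]\Big)^{1/2}.$$
Let $L$ minimize $\Phi$. If all $p_\omega$ and $\sigma_\omega$ are positive, then $\Phi$ is strictly convex and $L$ is unique.

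In this section and the next we assume that, for some $\kappa\ge\log n$,
$$np_\omega\le\kappa,\qquad\|Y_\omega\|_{\psi_2}\le\kappa\qquad\text{for all }\omega. \tag{7}$$
In these two sections, $\lesssim$ and $O(\cdot)$ hide a factor $\kappa^{C(N)}$. Thus $\|L\|_F\le R(L)\le\Phi(0)\lesssim\nu$. Also, for any index set $B$, Cauchy–Schwarz gives
$$\sum_a\Big(\sum_{\omega\notin B,\ \omega_i=a}p_\omega\mathbb EY_\omega^2\Big)^{1/2}\lesssim|B^c|^{1/2}. \tag{8}$$

One half of the comparison between (1) and $\Phi$ is immediate.

**Lemma 3.1.** *With probability $1-O(n^{-1/2})$, we have $R(\hat X)\le\Phi(L)+n^{-1/4}\nu$.*

**Proof.** The tensor $L+(Y-L)_\Omega$ is feasible, and the nuclear norm of a matrix is at most the sum of its row norms. For fixed $i$, the row norms of $((Y-L)_\Omega)_{(i)}$ are independent, with second moments $\ell_{ia}(L)^2$. Their sum has mean at most $\sum_a\ell_{ia}(L)$ and variance at most $\sum_a\ell_{ia}(L)^2\lesssim\nu^2/n$. Apply Chebyshev's inequality. $\square$

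## 4 Arbitrary Tensors near the Critical Sample Size

We now prove the other half: every competitive feasible tensor has a low-rank part $U$, and it pays about $\Lambda(U)$ for the remainder. Since $U$ depends on the data, the estimates must be uniform.

Let $m(T)$ be the infimum of $\sum_l\|T_l\|_\infty$ over decompositions $T=\sum_lT_l$ into rank-one tensors. Then $\|T\|_\infty\le m(T)$ and $m(T\circ T')\le m(T)m(T')$. For $t=0,1,2$, define
$$(\Xi_t)_\omega=\delta_\omega Y_\omega^t-p_\omega\mathbb EY_\omega^t .$$

**Lemma 4.1.** *With probability $1-O(n^{-1})$, the following hold.*

*(a) We have $\|Y\|_\infty\lesssim1$. Any two distinct rows of an unfolding share $O(n^{N-3})$ observed columns.*

*(b) For $t=0,1,2$, all $T$, and all $W$ having an unfolding of rank at most $k$,*
$$|\langle\Xi_t,T\circ W\rangle|\lesssim\nu n^{-5/4}\sqrt k\;m(T)\,R(W).$$

**Proof.** Part (a) follows from scalar tail bounds and a union bound.

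For (b), Lemma 2.2 applies to $(n/\nu)\Xi_t$, with $\kappa$ replaced by a fixed power of $\kappa$. Let $P$ project onto the column space of $W_{(i)}$, which has dimension at most $k$, and take $j\neq i$. Then
$$|\langle\Xi_t,W\rangle|\le\|(P\times_i\Xi_t)_{(j)}\|\,\|W_{(j)}\|_*\lesssim\nu n^{-5/4}\sqrt k\,R(W).$$
Entrywise multiplication by a rank-one tensor $T_l$ is a diagonal scaling in each mode. It raises no unfolding rank, and it increases $R$ by a factor of at most $\|T_l\|_\infty$. Sum over $l$. $\square$

Put $q=\lfloor n^{1/(24N+16)}\rfloor$.

**Lemma 4.2.** *On the event of Lemma 4.1, let $X$ be feasible with $R(X)\le\Phi(0)+\nu$. There are a tensor $\tilde U$ and a box $B$ such that, with $U=\tilde U_B$,*
$$\|X-\tilde U\|_F\lesssim\nu/\sqrt q,\qquad R(\tilde U)+\Lambda(U)\le R(X)+O(\nu/\sqrt q).$$

**Proof.** Let $P_i^k$ project onto the $k$ leading left singular vectors of $X_{(i)}$, chosen nested in $k$. Obtain $\tilde U$ from $X$ by applying $P_i^q$ in every mode $i$. The first claim follows from (4).

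Put
$$I_i=\{a:(P_i^q)_{aa}\le q^2/n\},\qquad B=I_1\times\cdots\times I_N.$$
Each $I_i$ omits at most $n/q$ indices, so $|B^c|\le N\nu^2/q$. Expand $\tilde U$ in the $q^N$ products of singular vectors. On $I_i$, these vectors have entries of size at most $q/\sqrt n$. Hence
$$m(U)\le q^{N/2}\|X\|_F\,(q/\sqrt n)^N\lesssim q^{2N}.$$

Fix a mode $i$, and define $\hat s_a,s_a\ge0$ by
$$\hat s_a^2=\sum_{\omega\in B,\ \omega_i=a}\delta_\omega(Y_\omega-U_\omega)^2,\qquad s_a^2=\sum_{\omega\in B,\ \omega_i=a}p_\omega\big[(M_\omega-U_\omega)^2+\sigma_\omega^2\big].$$
The difference $\hat s_a^2-s_a^2$ is the sum of $\Xi_2-2U\circ\Xi_1+U\circ U\circ\Xi_0$ over the same indices. Apply Lemma 4.1(b) with the rank-one tensor $W$ that equals the sign of $\hat s_{\omega_i}^2-s_{\omega_i}^2$ on $B$ and zero elsewhere. This gives
$$\sum_a|\hat s_a^2-s_a^2|\lesssim q^{4N}\nu^2n^{-5/4}.$$
Therefore
$$\sum_a|\hat s_a-s_a|\lesssim q^{2N}\nu n^{-1/8}\le\nu/q. \tag{9}$$

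Set $D_a=\max\{\hat s_a,s_a,\nu/(nq)\}$. Define two tensors, supported on $B$, by
$$O_\omega=\frac{\delta_\omega(Y_\omega-U_\omega)}{D_{\omega_i}},\qquad\bar O_\omega=\frac{p_\omega(M_\omega-U_\omega)}{D_{\omega_i}}.$$
Use the feasibility of $X$, the inequality $\hat s_a^2/D_a\ge2\hat s_a-D_a$, and then (9) and (8). We obtain
$$\langle O,X-\tilde U\rangle=\sum_a\frac{\hat s_a^2}{D_a}\ge\sum_a\ell_{ia}(U)-O(\nu/\sqrt q). \tag{10}$$

To bound the left side from above, take $k=q^{8N+5}\le n$ and write $X-\tilde U=Z+W$, where
$$Z=X-P_i^k\times_iX,\qquad W=P_i^k\times_i(X-\tilde U).$$

The rows of $O_{(i)}$ have norm at most one, and its entries are $O(q^{2N+1}n/\nu)$. By Lemma 4.1(a), the off-diagonal part $\Gamma$ of $O_{(i)}O_{(i)}^\top$ has entries $O(q^{4N+2}/n)$. Since $O_{(i)}O_{(i)}^\top\preceq I+\Gamma$, the singular values $o_l$ of $O_{(i)}$ satisfy
$$\sum_l(o_l-1)_+^2\le\|\Gamma\|_F^2\lesssim q^{8N+4}.$$
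Von Neumann's trace inequality and (4) now yield
$$\langle O,Z\rangle\le\|Z_{(i)}\|_*+\|\Gamma\|_F\|Z\|_F\le\|Z_{(i)}\|_*+O(\nu/\sqrt q). \tag{11}$$

Next, $\|\bar O\|_F^2\le(\kappa/n)\sum_as_a^2/D_a^2\le\kappa$, so $|\langle\bar O,W\rangle|\lesssim\nu/\sqrt q$. The tensor $O-\bar O$ is the entrywise product of $\Xi_1-U\circ\Xi_0$ with a rank-one tensor bounded by $nq/\nu$. Moreover, $W_{(i)}$ has rank at most $k$, and $R(W)\le2R(X)$. Lemma 4.1(b) gives
$$|\langle O-\bar O,W\rangle|\lesssim q^{2N+1}\sqrt k\,n^{-1/4}\nu\le\nu/\sqrt q .$$

Together with (10) and (11), these bounds show that
$$\sum_a\ell_{ia}(U)\le\|Z_{(i)}\|_*+O(\nu/\sqrt q).$$
By (4), $\|\tilde U_{(i)}\|_*+\|Z_{(i)}\|_*\le\|X_{(i)}\|_*$. Summing over $i$ proves the lemma. $\square$

We can now state the first main result.

**Theorem 4.1.** *For each $N\ge3$ there are $C,\gamma>0$ with the following property. Assume (7), and put $\varepsilon=\kappa^Cn^{-\gamma}$. With probability at least $1-\kappa^Cn^{-1/2}$, every solution $\hat X$ of (1) satisfies:*

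*(i) $|R(\hat X)-\min\Phi|\le\varepsilon\nu$, and there is a tensor $U$ with*
$$\|\hat X-U\|_F\le\varepsilon\nu,\qquad\Phi(U)\le\min\Phi+\varepsilon\nu.$$

*(ii) If also $np_\omega\ge1/\kappa$ and $\sigma_\omega\ge1/\kappa$ for all $\omega$, then*
$$\frac{\|\hat X-L\|_F}{n^{N/2}}\le\varepsilon,\qquad\left|\sqrt{\operatorname{Err}}-\frac{\|L-M\|_F}{n^{N/2}}\right|\le\varepsilon .$$

**Proof.** (i) By Lemma 3.1, Lemma 4.2 applies to $\hat X$. The two lemmas give
$$\Phi(U)+\big(R(\tilde U)-R(U)\big)\le R(\hat X)+O(\nu/\sqrt q)\le\Phi(L)+O(\nu/\sqrt q).$$
Both $\Phi(U)-\Phi(L)$ and $R(\tilde U)-R(U)$ are nonnegative. Hence each of them is $O(\nu/\sqrt q)$, and so is $|R(\hat X)-\Phi(L)|$. Lemma 2.1 gives $\|\tilde U-U\|_F\lesssim q^{-1/4}\nu$, which proves (i).

(ii) Put $t=q^{1/8}$. In each mode, retain the indices at which the rows of the unfoldings of both $U$ and $L$ have norm at most $t\nu/\sqrt n$. Since $\|U\|_F,\|L\|_F\lesssim\nu$, the resulting box $B'$ omits $O(\nu^2/t^2)$ entries.

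Let $X\in\{U,L\}$. By (8), $\Lambda(X_{B'})\le\Lambda(X)+O(\nu/t)$. Also $\Phi(X)\le\Phi(X_{B'})+O(\nu/\sqrt q)$. Thus $R(X)-R(X_{B'})\lesssim\nu/t$, and Lemma 2.1 gives
$$\|X-X_{B'}\|_F^2\lesssim\nu^2/t. \tag{12}$$

The Hessian of $x\mapsto(\|x\|^2+b^2)^{1/2}$ is at least $b^2(\|x\|^2+b^2)^{-3/2}I$. Each $\ell_{ia}$ has this form, with $x_\omega=\sqrt{p_\omega}(M_\omega-X_\omega)$ and $\nu/n\lesssim b\lesssim\nu/n$. For a retained index $a$, we have $\|x\|\lesssim t\nu/n$ along the segment from $L$ to $U$. Since $-\nabla\Lambda(L)\in\partial R(L)$,
$$\frac{\|(U-L)_{B'}\|_F^2}{t^3\nu}\lesssim\Lambda(U)-\Lambda(L)-\langle\nabla\Lambda(L),U-L\rangle\le\Phi(U)-\Phi(L)\lesssim\frac{\nu}{\sqrt q}.$$
With (12), this gives $\|U-L\|_F\lesssim q^{-1/16}\nu$, and the first bound follows.

By Markov's inequality, $\|(L-M)_\Omega\|_F\le n^{-1/4}\nu$ and $|\Omega|\le n^{-1/2}\nu^2$ with probability $1-O(n^{-1/2})$. The second bound follows from these estimates and the first. $\square$

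Part (i) allows $E=0$, so it also applies to noiseless data that are not of low rank.

## 5 Low Multilinear-Rank Tensors at Higher Sampling Ratios

We now take $p_\omega=p$ and write $d=pn$. The variables $E_\omega/\sigma$ are independent copies of a fixed centered sub-Gaussian variable of variance one. Let $P_i$ project onto the column space of $M_{(i)}$. For fixed $r,\mu,c>0$, assume
$$r_i:=\operatorname{rank}P_i\le r,\qquad\max_a(P_i)_{aa}\le\frac{\mu r}n,\qquad\frac{(\log n)^{C_0}}n\le p\le1-c, \tag{13}$$
where $C_0=C_0(N)$ is large. Otherwise $M$, $p$ and $\sigma>0$ may depend on $n$ arbitrarily. From here on, implicit constants do not depend on $n$.

Define
$$\lambda=\sigma\sqrt{J/p},\qquad L_0=\arg\min_X\Big\{\tfrac12\|X-M\|_F^2+\tfrac\lambda NR(X)\Big\},\qquad G=\frac{M-L_0}\lambda .$$
In the proofs we rescale so that $\sigma^2pJ=1$. Then $\lambda=1/p$.

For $\alpha\subseteq[N]$, let $\Pi_\alpha$ apply $P_i^\perp=I-P_i$ in the modes $i\in\alpha$ and $P_i$ in the others. Put
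$$\pi_0=\sum_{|\alpha|\le1}\Pi_\alpha,\qquad\pi_i=\sum_{\alpha\ni i,\ |\alpha|\ge2}\Pi_\alpha\quad(1\le i\le N).$$
Thus $X=P_i\times_iX+\Pi_{\{i\}}X+\pi_iX$, and the first two terms have mode-$i$ unfoldings of bounded rank.

The projection $\Pi_\emptyset$ increases neither term in the definition of $L_0$, so $L_0=\Pi_\emptyset L_0$. Projecting the optimality condition gives
$$NG=\sum_iG_i,\qquad G_i=\Pi_\emptyset G_i,\qquad\|(G_i)_{(i)}\|\le1,\qquad\langle G_i,L_0\rangle=\|(L_0)_{(i)}\|_* .$$
In particular, $\|G\|_F\le\sqrt r$ and $\|G\|_\infty\lesssim1/\nu$. The unfoldings of $\Pi_\emptyset X$ and $\pi_iX$ are the diagonal blocks of a $2\times2$ block partition of $X_{(i)}$. Hence
$$\|X_{(i)}\|_*\ge\langle G_i,X\rangle+\|(\pi_iX)_{(i)}\|_* . \tag{14}$$

Finally, put
$$\xi_\omega=\delta_\omega-p,\qquad V=(Y-L_0)_\Omega-G=E_\Omega+p^{-1}\xi\circ G,\qquad\Delta_i=V_{(i)}V_{(i)}^\top-I.$$
The entries of $V$ are independent and centered, with $J\,\mathbb EV_\omega^2=1+O(1/d)$ and $\mathbb EV_\omega^4\lesssim1/(pJ^2)$. Lemma 2.2 applies to $V$ with $\eta=n^{-1/2}(\log n)^{C}$. We take $C_0>C\ge1$.

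**Lemma 5.1.** *Fix $\epsilon>0$. With probability at least $1-\epsilon-o(1)$, the following hold for all $i\ne j$, with constants that may depend on $\epsilon$.*

*(a) We have $\|\Delta_i\|=o(1)$ and $\|\pi_0V\|_F\lesssim n^{-1/2}$. The diagonal and off-diagonal parts of $\Delta_i$ have squared Frobenius norms $O(1/(pd))$ and $O(1)$, respectively.*

*(b) For all $A,B$, we have $\|(A\times_iV)_{(j)}\|^2\le\eta\|A\|_F^2$ and*
$$\Big|\langle A\times_iV,B\times_jV\rangle-\frac{\operatorname{tr}A\operatorname{tr}B}n\Big|\lesssim\frac{\|A\|_*\|B\|_*}{nd}+\eta\|A\|_F\|B\|_F .$$

*(c) If $H=\pi_0H$, then $\frac p2\|H\|_F^2\le\|H_\Omega\|_F^2\le2p\|H\|_F^2$.*

*(d) If $H=(\Pi_\emptyset+\Pi_{\{i\}})H$, then $\|(\xi\circ H)_{(j)}\|\lesssim p\|H\|_F$.*

**Proof.** Lemma 2.2 and (6) give (b) and $\|\Delta_i\|\lesssim\eta+1/d$. The expected squared Frobenius norms of the diagonal and off-diagonal parts of $\Delta_i$ are $O(n/d^2+n/(pJ))$ and $O(n^2/J)$. Since $\pi_0$ has rank $O(n)$, we have $\mathbb E\|\pi_0V\|_F^2\lesssim n/J$. Markov's inequality proves (a).

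Let $z_\omega$ be the image under $\pi_0$ of the coordinate tensor at $\omega$, viewed as a vector. By (13), $\|z_\omega\|^2\lesssim1/J$. Bernstein's inequality gives $\|\sum\xi_\omega z_\omega z_\omega^\top\|=o(p)$, which proves (c).

For (d), fix the $i$th index of $\xi$ and unfold the resulting slice in mode $j$. By Bernstein's inequality, all $n$ matrices so obtained have norm $O(\sqrt{pn^{N-2}\log n})$. The corresponding slice $H_a$ of $H$ is a combination of boundedly many products of incoherent vectors, so $m(H_a)\lesssim\|H_a\|_F/\sqrt J$. The squared norm of a concatenation is at most the sum of the squared norms. Therefore
$$\|(\xi\circ H)_{(j)}\|^2\lesssim\frac{p\log n}n\|H\|_F^2\le p^2\|H\|_F^2.\qquad\square$$

The next lemma shows that an approximate solution of the optimality conditions is close to $\hat X$. A single nuclear norm has no curvature in the directions $A\times_iV$ with $A$ symmetric. By Lemma 5.1(b), these directions are almost orthogonal for different modes once traces are removed. This is the source of curvature for the sum.

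**Lemma 5.2.** *Work on the event of Lemma 5.1, and let $\theta>0$ satisfy $\eta\theta=o(1)$. Let $X^0$ be feasible, with $(\pi_iX^0)_{(i)}=S_i^0O_i$, where $S_i^0$ is a symmetric operator on the range of $P_i^\perp$ and $O_i=P_i^\perp O_i$. Put $\Gamma_i=O_iO_i^\top-P_i^\perp$. Assume:*

*(H1) $\|S_i^0-P_i^\perp\|+\|O_i-P_i^\perp V_{(i)}\|=o(1)$ and $\|\Gamma_i\|_F\le\theta$.*

*(H2) $R(X^0)\le\sum_i\big(\langle G_i,X^0\rangle+\|S_i^0O_i\|_*\big)+\theta^2$.*

*(H3) Off $\Omega$, the tensor $\sum_i(G_i+O_i)$ agrees with $Z_0+\sum_{j=1}^N\pi_jZ_j$, where*
$$\|Z_0\|_F\le\theta\sqrt p,\qquad\|Z_0\|_F=o(1),\qquad\|Z_j\|_F\le\theta,\qquad\|(Z_j)_{(j)}\|=o(1).$$

*Then $\|\hat X-X^0\|_F\lesssim\theta/\sqrt p+\theta^2$.*

**Proof.** Let $X=X^0+H$ be feasible with $R(X)\le R(X^0)$, so that $H_\Omega=0$. Take a polar decomposition $(\pi_iX)_{(i)}=S_i\hat O_i$, with $S_i\succeq0$ and $\hat O_i\hat O_i^\top=P_i^\perp$. Define
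$$H_i=(\pi_iH)_{(i)},\qquad A_i=S_i-S_i^0,\qquad W_i=S_i^{1/2}(\hat O_i-O_i).$$
Then
$$H_i=A_iO_i+S_i^{1/2}W_i, \tag{15}$$
and expanding $\|W_i\|_F^2$ gives
$$\operatorname{tr}A_i=\langle O_i,H_i\rangle+\tfrac12\|W_i\|_F^2-\tfrac12\langle A_i,\Gamma_i\rangle+\tfrac12\langle S_i^0,\Gamma_i\rangle. \tag{16}$$
Obtain $B_i$ from $A_i$ by clipping its eigenvalues to $[-1,1]$, and put
$$w^2=\sum_i\|W_i\|_F^2,\qquad\Theta=w^2+\sum_i\langle A_i,B_i\rangle .$$
Then $\|B_i\|_F^2\le\Theta$, $\|A_i-B_i\|_*\le\Theta$ and $S_i\preceq3I+|A_i-B_i|$. Consequently, for every $n\times J$ matrix $K$,
$$\|S_i^{1/2}K\|_F^2\le3\|K\|_F^2+\Theta\|K\|^2,\qquad|\langle K,H_i\rangle|\lesssim\|K\|_F\sqrt\Theta+\|K\|\Theta. \tag{17}$$

*Step 1: $\Theta$ controls $H$.* By (17), $\|H-\pi_0H\|_F\lesssim\sqrt\Theta+\Theta$. Put $h=\|\pi_0H\|_F$ and write $\pi_0H=\sum_iH^i$, where $H^i=\Pi_{\{i\}}H$, with $\Pi_\emptyset H$ added to $H^1$. Since $H_\Omega=0$, Lemma 5.1(c) gives
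$$\tfrac p2h^2\le-\langle\xi\circ\pi_0H,\ H-\pi_0H\rangle=-\sum_i\sum_{|\alpha|\ge2}\langle\Pi_\alpha(\xi\circ H^i),H\rangle.$$
For each term, choose $j\in\alpha\setminus\{i\}$ and apply (17) in mode $j$. By Lemma 5.1(c) and (d), the term is $O(h\sqrt{p\Theta}+hp\Theta)$. Hence
$$\|H\|_F\lesssim\sqrt{\Theta/p}+\Theta. \tag{18}$$

*Step 2: the objective controls $w$.* By (5), $\|S_i^0O_i\|_*\le\operatorname{tr}S_i^0+\frac12\langle S_i^0,\Gamma_i\rangle$. Also, $O_i$ lies in the range of $\pi_i$. Combining these facts with (14), (16) and (H2), we get
$$\tfrac12w^2\le\theta^2+\tfrac12\sum_i\langle A_i,\Gamma_i\rangle-\Big\langle\sum_i(G_i+O_i),H\Big\rangle.$$
Split $A_i=B_i+(A_i-B_i)$ and note that $\|\Gamma_i\|=o(1)$. Using (H3), (17) and (18) for the last term, we obtain
$$w^2\le O(\theta^2+\theta\sqrt\Theta)+o(\Theta). \tag{19}$$

*Step 3: a second mode controls $A_i$.* Assume for now that $\Theta\le\theta/\eta$. Then $\eta^2\Theta=o(1)$ and $\Theta=o(n)$. Fix $j\ne i$, and let
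$$T=B_i\times_i(P_j^\perp\times_jV).$$
This tensor lies in the ranges of both $\pi_i$ and $\pi_j$. It has $\|T\|_F\lesssim\sqrt\Theta$, and its unfoldings have bounded spectral norm. For each $l\in\{i,j\}$, (15), (17) and (H1) therefore give
$$\langle T,H\rangle=\langle T,A_l\times_lV\rangle+O(w\sqrt\Theta)+o(\Theta). \tag{20}$$

Take first $l=i$. The matrix $\tilde V=(P_j^\perp\times_jV)_{(i)}$ satisfies $\|\tilde V\tilde V^\top-I\|=o(1)$, by Lemma 5.1(a) and (b). Since $A_iB_i\succeq0$,
$$\langle T,A_i\times_iV\rangle=\operatorname{tr}(A_iB_i\tilde V\tilde V^\top)\ge\tfrac12\langle A_i,B_i\rangle. \tag{21}$$

Now take $l=j$. We have $\|B_i\|_*,\|A_j\|_*\lesssim\sqrt{n\Theta}$ and $\|A_j\|_F\le\sqrt\Theta+\Theta$. Lemma 5.1(b) gives
$$|\langle T,A_j\times_jV\rangle|=|\langle B_i\times_iV,A_j\times_jV\rangle|\le\sqrt{\Theta/n}\,|\operatorname{tr}A_j|+o(\Theta). \tag{22}$$
To bound the trace, recall that $G+V$ is supported on $\Omega$. Thus
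$$|\langle\pi_jV,H\rangle|=|\langle G+V-\pi_jV,H\rangle|\lesssim\|H\|_F=o(\sqrt{n\Theta}),$$
by (18) and $d\to\infty$. By (H1) and (17), replacing $\pi_jV$ with $O_j$ changes this inner product by $o(\sqrt{n\Theta})$. Then (16) yields
$$|\operatorname{tr}A_j|\le O(\theta\sqrt n)+o(\sqrt{n\Theta}).$$
Comparing the two versions of (20), and using (21) and (22), we find
$$\langle A_i,B_i\rangle\le O\big((w+\theta)\sqrt\Theta\big)+o(\Theta).$$
Hence $\Theta\lesssim w^2+\theta^2$, and (19) implies $\Theta\lesssim\theta^2$.

*Step 4: removing the temporary assumption.* By (16), $\Theta$ is a continuous function of $X$. At $X=X^0$ we have $S_i^2=(S_i^0)^2+S_i^0\Gamma_iS_i^0$, so $\|A_i\|_F\lesssim\theta$. Then (15) gives $\Theta\lesssim\theta^2$ at this point.

By convexity, every point on the segment from $X^0$ to $\hat X$ is feasible and has objective at most $R(X^0)$. Since $\theta^2=o(\theta/\eta)$, Step 3 prevents $\Theta$ from reaching $\theta/\eta$ on this segment. Thus $\Theta\lesssim\theta^2$ at $\hat X$, and (18) finishes the proof. $\square$

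At a constant sampling ratio, part of the noise reaches the missing entries at leading order. To describe it, let $F_i$ be the off-diagonal part of $P_i+\frac12\Delta_i$, and put
$$\Psi_i=F_i\times_iV,\qquad K_i=\xi\circ\Psi_i,\qquad\Psi=\sum_i\Psi_i.$$
Call a tensor $D$ *$i$-flat* if
$$\|D\|_F=O(1),\qquad\|D_{(i)}\|=o(1),\qquad\|D_{(i)}V_{(i)}^\top\|_F=o(1).$$

**Lemma 5.3.** *Suppose that $p$ is bounded away from zero. On the event of Lemma 5.1, apart from a set of probability $o(1)$, the tensor $\Psi_j$ is $i$-flat for $i\ne j$, and $K_j$ is $i$-flat for all $i$. Moreover,*
$$\|F_i\|_F^2=r_i+\tfrac14\mathbf 1_{N=3}+o(1).$$

**Proof.** By Lemma 5.1(a) and (13), $\|F_j\|_F=O(1)$, and the rows $f_a$ of $F_j$ satisfy $\max_a\|f_a\|=o(1)$. In particular, $\Psi_j$ and $K_j$ have bounded Frobenius norm.

Let $i\ne j$. Apply Lemma 2.2(b), once with all weights one and once with weights $\xi$. In both cases the mean of the bilinear form vanishes whenever $B$ has zero diagonal. The bound is uniform, so we may take $B=F_j$. This gives the third flatness condition for $\Psi_j$ and $K_j$.

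Lemma 5.1(b) gives the second condition for $\Psi_j$. For $K_j$, condition on the mode-$j$ slice with index $a$. Delete this slice from $V$, and multiply each other slice entrywise by the $a$th slice of $\xi$. Lemma 2.2(c) applies to the resulting tensor. It shows that the $a$th slice of $K_j$, unfolded in mode $i$, has squared norm at most $\eta\|f_a\|^2$. Summing over $a$ gives $\|(K_j)_{(i)}\|^2\lesssim\eta$.

Now let $i=j$, and write $K=(K_i)_{(i)}$. Row $a$ of $KV_{(i)}^\top$ is $f_a^\top\sum_x\xi_{ax}v_xv_x^\top$. The mean of the sum is a multiple of $e_ae_a^\top$, which $f_a$ annihilates. Lemma 2.2(a) thus gives $\|KV_{(i)}^\top\|_F\lesssim\eta$. For $a\ne a'$,
$$(KK^\top)_{aa'}=f_a^\top\Big(\sum_x\xi_{ax}\xi_{a'x}v_xv_x^\top\Big)f_{a'}.$$
The mean of this sum is supported on the positions $(a,a')$ and $(a',a)$. It has norm $O(1/n)$, because $\mathbb E\xi_\omega V_\omega=(1-p)G_\omega$. By Lemma 2.2(a), the displayed entry is $O(\eta\|f_a\|\|f_{a'}\|)$. The diagonal entries of $KK^\top$ are $O(\|f_a\|^2)$. Hence $\|K\|=o(1)$.

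Finally, $\langle P_i,\Delta_i\rangle=o(1)$, and the diagonals of $P_i$ and $\Delta_i$ have Frobenius norm $o(1)$. The sum $\sum_{a\ne a'}(\Delta_i)_{aa'}^2$ has mean $(1+o(1))n^{3-N}$. Its terms have second moments $O(J^{-2})$, and terms with disjoint index pairs are independent. Its variance is therefore $O(n^3/J^2)=o(1)$. This proves the last claim. $\square$

Let $M_{(i)}=U_i\Sigma_iQ_i^\top$ be a compact singular value decomposition, and let $G^*$ be the average of the $N$ refolded matrices $U_iQ_i^\top$. Let $s_{\min}$ be the smallest nonzero singular value among the unfoldings of $M$. We now prove the second main result.

**Theorem 5.1.** *Let $N\ge3$ and assume (13).*

*(i) With no condition on the singular values of $M$,*
$$\|(\hat X-L_0)_{\Omega^c}\|_F=\lambda\,O_P\Big(\sqrt p+\frac1{\sqrt{pn}}\Big),\qquad\operatorname{Err}=O_P\Big(\frac{\sigma^2}{pn}\Big).$$

*(ii) If $s_{\min}/\lambda\to\infty$, then*
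$$\frac{pn}{\sigma^2}\operatorname{Err}=\|G^*\|_F^2+\frac{p^2}{(N-1+p)^2}\Big(\sum_{i=1}^Nr_i+\frac34\,\mathbf 1_{N=3}\Big)+o_P(1).$$

**Proof.** (i) Apply Lemma 5.2 with
$$X^0=L_0+G+V,\qquad S_i^0=P_i^\perp,\qquad O_i=(\pi_iV)_{(i)},\qquad\theta^2=C\Big(1+\frac1{pd}\Big).$$
The tensor $X^0=L_0+(Y-L_0)_\Omega$ is feasible, and $\eta\theta=o(1)$ by the choice of $C_0$. Lemma 5.1(a) gives (H1). The mode-$i$ unfolding of $G+V-\pi_iV$ has bounded rank and bounded Frobenius norm, which gives (H2).

For (H3), write
$$\sum_i(G_i+O_i)=N(G+V)-N\pi_0V-\sum_i\ \sum_{\alpha\not\ni i,\ |\alpha|\ge2}\Pi_\alpha V.$$
The first term is supported on $\Omega$, and the second is $Z_0$. Assign each remaining term to $Z_j$ for some $j\in\alpha$. Since $\Pi_\alpha V=\Pi_\alpha(P_i\times_iV)$, this term has bounded Frobenius norm. Its mode-$j$ spectral norm is $o(1)$ by Lemma 5.1(b).

Lemma 5.2 now gives the first bound. The second follows because $\|M-L_0\|_F\le\lambda\sqrt r$, $\lambda^2/n^N=\sigma^2/(pn)$, and $|\Omega^c|=(1-p+o_P(1))n^N$.

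(ii) Put $S=U_i\Sigma_iU_i^\top$. Since $(G_i)_{(i)}$ is a contraction,
$$\|S^{1/2}(U_iQ_i^\top-(G_i)_{(i)})\|_F^2\le2\big(\|M_{(i)}\|_*-\langle G_i,M\rangle\big)\le4\|(M-L_0)_{(i)}\|_*\lesssim\lambda.$$
Hence $\|G-G^*\|_F=o(1)$. Also, $(L_0)_{(i)}$ has rank $r_i$, its nonzero singular values tend to infinity, and $(G_i)_{(i)}$ is its polar factor.

By passing to subsequences, we may assume that $p\to0$ or that $p$ is bounded away from zero. In the first case, the claim follows from (i) and $\mathbb E\|G_\Omega\|_F^2\le pr$.

In the second case, put $\beta=1/(N-1+p)$ and $b=\beta(1-p)$, so that $N\beta=1+b$. Define
$$H^0=\beta\Psi_{\Omega^c}=b\Psi-\beta\sum_jK_j,\qquad X^0=L_0+G+V+H^0.$$
Write $\approx$ for equality up to $o(1)$ in Frobenius norm. By Lemma 5.3, the tensor $D_i=H^0-b\Psi_i$ is $i$-flat, so $P_i\times_iD_i\approx0$. Each of $\Psi_j$ and $K_j$ is $l$-flat for some $l\notin\{i,j\}$, so $\Pi_{\{i\}}\Psi_j\approx0$ and $\Pi_{\{i\}}K_j\approx0$. We also have $P_i\Delta_i\approx0$, $\Delta_i^2\approx0$ and $\Pi_{\{i\}}V\approx0$. Therefore
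$$(\pi_iX^0)_{(i)}\approx\big(P_i^\perp+\tfrac b2\Delta_i\big)V_{(i)}+(D_i)_{(i)}.$$

Choose $S_i^0=P_i^\perp\big(I+\frac{1+b}2\Delta_i\big)P_i^\perp$. This determines $O_i$, and
$$O_i\approx\big(P_i^\perp-\tfrac12\Delta_i\big)V_{(i)}+(D_i)_{(i)}\approx\big(V+H^0-(1+b)\Psi_i\big)_{(i)}.$$
The first expression and the flatness of $D_i$ give $O_iO_i^\top\approx P_i^\perp$, so (H1) holds with some $\theta=o(1)$. The second gives
$$\sum_i(G_i+O_i)\approx N(G+V)-N\beta\Psi_\Omega .$$
The right side is supported on $\Omega$. Thus (H3) holds with $Z_1=\dots=Z_N=0$ and some $\theta=o(1)$.

For (H2), note that $P_i\times_iX^0-L_0$ has bounded Frobenius norm. Apply (5) on the range of $P_i$, with $S=((L_0)_{(i)}(L_0)_{(i)}^\top)^{1/2}$. Since $\|S^{-1}\|=o(1)$,
$$\|P_iX^0_{(i)}\|_*\le\langle G_i,X^0\rangle+o(1).$$
Also $\|(\Pi_{\{i\}}X^0)_{(i)}\|_*=o(1)$. The triangle inequality gives (H2) with some $\theta=o(1)$.

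Lemma 5.2 yields $\hat X\approx X^0$, and so
$$(\hat X-M)_{\Omega^c}\approx(-G/p+\beta\Psi)_{\Omega^c}. \tag{23}$$
By Chebyshev's inequality, $\|G_{\Omega^c}\|_F^2=(1-p)\|G\|_F^2+o_P(1)$. Since $\Psi_{\Omega^c}=(1-p)\Psi-\sum_jK_j$ and $R(G)=O(1)$, Lemma 5.3 gives
$$\langle G,\Psi_{\Omega^c}\rangle=o(1),\qquad\|\Psi_{\Omega^c}\|_F^2=(1-p)\sum_i\|F_i\|_F^2+o(1).$$
Take squared norms in (23), divide by $|\Omega^c|$, and use $n^{-N}=\sigma^2p/n$. The formula follows from Lemma 5.3, since $\epsilon$ in Lemma 5.1 was arbitrary. $\square$

Formula (23) separates the two sources of error. One is a deterministic shrinkage inside the subspaces of $M$. The other is noise carried to the missing entries by the projections $P_i$ and the Gram matrix fluctuations $\Delta_i$. The fluctuations contribute at leading order only when $N=3$.

## 6 Explicit Examples

Let $p=d/n$, with $d>0$ fixed, and let the noise be Gaussian with fixed variance $\sigma^2>0$.

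**Example 6.1.** Suppose that $d\le1$. Each function $\sum_a\ell_{ia}$ is $\sqrt d$-Lipschitz in the Frobenius norm, and $\|X\|_F\le\|X_{(i)}\|_*$. Hence $L=0$. By Theorem 4.1, for every bounded $M$ the solution of (1) tends to zero in mean square. Thus $n^{N-1}$ entries never suffice for a nontrivial completion by this model.

**Example 6.2.** Fix $r$, $\mu\ge1$ and $\alpha_1,\dots,\alpha_r>0$, and let
$$M=\sum_{l=1}^r\alpha_l\,u_l^1\otimes\cdots\otimes u_l^N.$$
In each mode, assume that the $r$ vectors are orthogonal and take the values $\pm\sqrt\mu$ on a common support of size $n/\mu$. There is a unique $\tau>0$ with
$$d\tau^2=\sigma^2+\mu\sum_l\min(\alpha_l,\tau)^2,$$
because the right side divided by $\tau^2$ decreases strictly from $\infty$ to $0$.

Let $L'$ be obtained from $M$ by replacing each $\alpha_l$ with $(\alpha_l-\tau)_+$. For $a$ in the support of mode $i$, we have $\ell_{ia}(L')=p\nu\tau$. Hence
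$$-\nabla\Lambda(L')=N\,\frac{M-L'}{\nu\tau}.$$
Each unfolding of $(M-L')/(\nu\tau)$ has the singular vectors of $M_{(i)}$ and the singular values $\min(\alpha_l/\tau,1)$. It is therefore a subgradient of the nuclear norm at $L'_{(i)}$. So $L=L'$, and Theorem 4.1 gives
$$\operatorname{Err}\to\sum_l\min(\alpha_l,\tau)^2\quad\text{in probability}.$$

If $d>\mu r$ and $\min_l\alpha_l^2\ge\sigma^2/(d-\mu r)$, the limit is
$$\frac{\sigma^2r}{d-\mu r}.$$
In this range, the limiting error is below the noise level exactly when $d>(\mu+1)r$. It depends on $\mu$, so the singular values of $M$ do not determine it. The case $r=\mu=1$ shows that the constant in Example 6.1 is sharp.

**Remark 6.1.** Theorem 4.1(ii) fails for $N=2$. Take $r=\mu=1$, $d>1$ and $\alpha_1$ large in Example 6.2. All entries of $L$ then have the same nonzero modulus. However, about a fraction $e^{-d}$ of the rows contain no observation, and by Lemma 2.1 every solution of (1) vanishes on those rows.

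## 7 Conclusions

For orders $N\ge3$, the equality-constrained sum of nuclear norms acts as a shrinkage estimator whose strength is set by the noise, the unexplained signal and the sampling probabilities. We identified this estimator for arbitrary bounded tensors near the critical sample size. For incoherent tensors of bounded rank, we computed its error up to constant sampling ratios. The ranges of the two theorems overlap. Both apply to every minimizer, and hence to the limit of any convergent solver, including the method of [3].

The exponent $\gamma$ in Theorem 4.1 is small, and we have not tried to optimize it. Ranks proportional to $n$ at a constant sampling ratio are covered by neither theorem, and that case is left open.
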